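# How edge costs and odd cycles determine the approximability of partial edge domination

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized partial edge dominating set problem one buys edges of a graph, at minimum cost, so that the penalties of the edges left undominated fit within a budget. Parekh gave an 8/3-approximation, whereas dominating every edge can be approximated within 2. We ask how unequal the costs must be before this difference appears, and how quickly it grows. Suppose that no edge with a positive penalty costs more than $\rho\ge1$ times an adjacent edge, and that the graph has no odd cycle shorter than $g$, where $g\ge 3$ is odd. We give a deterministic algorithm with approximation ratio
$$2+\frac{2(\min\{\rho,2\}-1)}{g},$$
and show that, under the Unique Games Conjecture, no smaller constant is attainable for any fixed $\rho$ and $g$. In particular we obtain the ratio 2 for unit costs, $(4+2\rho)/3$ for costs in $[1,\rho]$ with $\rho\le2$, and 12/5 for triangle-free graphs with arbitrary costs. The same upper and lower bounds hold for the prize collecting and $\{0,1\}$ versions of the problem.

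**Keywords:** edge dominating set, partial cover, matching polytope, approximation algorithm, hardness of approximation

## 1 Introduction

**Edge dominating set.** Let $G=(V,E)$ be a graph with non-negative edge costs $c$. A set $F\subseteq E$ *covers* the set $V(F)$ of its endpoints, and *dominates* each edge that has an endpoint in $V(F)$. The edge dominating set problem (EDS) asks for a cheapest set dominating all of $E$.

For unit costs any maximal matching is a 2-approximation. For general costs, Carr, Fujito, Konjevod, and Parekh [5] obtained the ratio 2.1, which Fujito and Nagamochi [8] and Parekh [15] lowered to 2. Dudycz, Lewandowski, and Marcinkowski [6] proved that, under the Unique Games Conjecture (UGC), the constant 2 is optimal even for unit costs. Costs therefore have no effect on the approximation threshold of EDS.

In $\{0,1\}$-EDS only a given set of demanded edges must be dominated, although any edge may be bought. Here the known guarantees do depend on the costs. Berger and Parekh [4] gave a 2-approximation for unit costs. Berger, Fukunaga, Nagamochi, and Parekh [3] gave an 8/3-approximation for general costs, matching the integrality gap of the natural relaxation.

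**Partial cover problems.** An instance of the generalized partial edge dominating set problem (GPEDS) also specifies penalties $p_e\ge0$ and a budget $\pi\ge 0$. A set $F$ is feasible if the edges it fails to dominate have total penalty at most $\pi$. Taking $\pi=0$ gives $\{0,1\}$-EDS, and unit penalties give the problem of dominating a prescribed number of edges. See [11] for background on partial covering.

The work closest to ours is that of Parekh [16], who extended the ratio 8/3 to GPEDS. We know of no better published constant, even for unit costs. The usual argument for that case does not carry over, because a maximal matching gives no lower bound when the optimum may ignore most of its edges. This leads us to ask whether the loss from 2 to 8/3 is caused by the budget or by the costs, and, if by the costs, how much variation it takes.

**Our results.** Let $\mu_v$ be the least cost of an edge at $v$. We say that an instance has *markup at most $\rho$* if
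$$c_{uv}\le\rho\min\{\mu_u,\mu_v\}\qquad\text{for every edge } uv \text{ with } p_{uv}>0 .$$
Here $\rho\ge1$ is rational, or $\rho=\infty$, which imposes no condition. Costs in $[1,\rho]$ give markup at most $\rho$, but the condition is local and allows distant edges to have very different costs. Throughout, $g\ge3$ is an odd integer and
$$r=\min\{\rho,2\},\qquad \alpha=2+\frac{2(r-1)}{g}.$$
A *$(\rho,g)$-instance* has markup at most $\rho$ and no odd cycle shorter than $g$. Every instance is an $(\infty,3)$-instance.

Our main result is an $\alpha$-approximation for GPEDS on $(\rho,g)$-instances (Theorem 5). Some values follow; the penalties are arbitrary in each case.

| Costs | All graphs | Triangle-free graphs |
|---|---|---|
| unit | $2$ | $2$ |
| markup at most $\rho\le2$ | $(4+2\rho)/3$ | $(8+2\rho)/5$ |
| arbitrary | $8/3$, as in [16] | $12/5$ |

Under the UGC, the constant $\alpha$ is optimal for every $\rho$ and $g$ (Theorem 9). This holds even if all costs lie in $\{1,r\}$ and all penalties are 1. Thus a budget does not change the threshold of the unit cost problem, but two cost values, however close, already make partial domination harder than total domination. A proof of the UGC has recently been announced [14]; we keep it as an explicit hypothesis.

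We also show that $\alpha$ is the threshold of the prize collecting problem on $(\rho,g)$-instances, under the same hypothesis. Unconditionally, it is the integrality gap of $\{0,1\}$-EDS on these instances (Section 5).

## 2 Generalized partial edge dominating set

We assume that $G$ is simple and has no isolated vertices, and that all data are rational. Write $\delta(v)$ for the set of edges at $v$, and $a^+=\max\{a,0\}$. For $x\in[0,1]^E$ let $c(x)=\sum_e c_ex_e$ and
$$\operatorname{pen}(x)=\sum_{uv\in E}p_{uv}\bigl(1-x(\delta(u))-x(\delta(v))\bigr)^+ .$$
When $x$ is the incidence vector of $F$, these are the cost $c(F)$ and the total penalty $\operatorname{pen}(F)$ of $F$. Hence
$$\text{Minimize } c(x)\quad\text{subject to}\quad \operatorname{pen}(x)\le\pi,\quad x\in[0,1]^E \tag{LP}$$
is a relaxation of GPEDS. It becomes a linear program after adding one variable per edge.

**An outline of our method.** The algorithms of [3, 5, 16] use $x$ to make one endpoint responsible for each edge, and then solve an edge cover problem. To see what this loses, suppose that $x=1/4$ on a family of disjoint $g$-cycles of unit cost edges, and that the edges to be dominated run between different cycles. Covering all vertices of a cycle with its own edges costs $(g+1)/2$, against a fractional cost of $g/4$. The last edge is wasteful, since it covers only one new vertex.

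If $\rho<2$, it is better to buy $(g-1)/2$ edges of each cycle and then a maximal matching of the edges that remain to be dominated. This costs at most $(g-1)/2+\rho/2$ per cycle, which is $\alpha$ times $g/4$.

Our algorithm has the same two stages. The first rounds a fractional matching $z$ supported on the edges used by $x$. The second gives each vertex $v$ that is still uncovered a *level* $t_v$. At a price of $r\mu_vt_v$ per vertex, it dominates each remaining edge $uv$ to the extent $t_u+t_v$.

The difficulty lies in choosing $z$ and $t$ when the fractional degrees are unequal. The two ends of an edge then call for different multiples of $x_e$. Moreover, the budget allows no loss in the extent to which edges are dominated, and we have no control over the correlation between two vertices being matched. The following construction deals with both problems.

**Constructing a fractional matching.** Fix $x\in[0,1]^E$ and put
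$$y_v=x(\delta(v)),\qquad \bar x=\alpha x,\qquad b_v=\bar x(\delta(v))=\alpha y_v,\qquad \theta=1-\frac1g,\qquad\beta=\frac\alpha2 .$$
Note that $1\le\beta\le1+1/g$. In Lemmas 1–3 we assume that
$$b_v\le1+1/g\qquad\forall v\in V. \tag{1}$$
Section 3 arranges this by splitting vertices. A vertex for which (1) is tight is called *full*. Let $\hat b_v=\max\{b_v,1\}$, and define
$$m_{uv}=\frac\theta2\left(\frac1{\hat b_u}+\frac1{\hat b_v}\right),\qquad z_e=m_e\bar x_e,\qquad s_v=1-z(\delta(v)). \tag{2}$$

**Lemma 1.** *We have $m_eb_v<1$ for all $e\in\delta(v)$, and $s_v>0$ for all $v$. If $G$ has no odd cycle shorter than $g$, then $z$ lies in the matching polytope of $G$.*

*Proof.* By (1),
$$m_eb_v\le\frac\theta2(1+b_v)\le\Bigl(1-\frac1g\Bigr)\Bigl(1+\frac1{2g}\Bigr)<1 .$$
Consequently $z(\delta(v))\le b_v\max_{e\in\delta(v)}m_e<1$.

By Edmonds' theorem [7], it remains to show that $z(E[S])\le(|S|-1)/2$ for each vertex set $S$ of odd size, where $E[S]$ is the set of edges inside $S$. If $|S|<g$, then $S$ induces a bipartite graph. One side has at most $(|S|-1)/2$ vertices, and the degree bounds on that side give the inequality. If $|S|\ge g$, then
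$$z(E[S])=\frac\theta2\sum_{v\in S}\frac{\bar x(\delta(v)\cap E[S])}{\hat b_v}\le\frac{\theta|S|}2\le\frac{|S|-1}2. \qquad\square$$

We may therefore regard $s_v$ as the probability that a random matching with marginals $z$ misses $v$.

**Constructing the levels.** Define the affine function
$$h(b)=\frac12+\frac g2(b-1),\qquad\text{so that}\qquad h(\theta)=0,\quad h(\beta)=\frac r2,\quad h(1+1/g)=1 .$$
It solves $\theta/2+(1-\theta)h(b)=b/2$. Informally, a vertex with allowance $b/2$, which pays for half an edge with probability $\theta$, can afford $h(b)$ when it is missed.

Let $d_v=1/2-y_v=(\beta-b_v)/\alpha$ and $\kappa=g\beta/r>1$. Then
$$h(b_v)=r\left(\tfrac12-\kappa d_v\right). \tag{3}$$
We set
$$\kappa_v=\begin{cases}\kappa&\text{if } d_v\le0,\\ \min\{\kappa,1/s_v\}&\text{if } d_v>0,\end{cases}\qquad\qquad t_v=\left(\tfrac12-\kappa_vd_v\right)^+ . \tag{4}$$
Two special cases will be needed. If $v$ is full, then $d_v\le0$ and $rt_v=h(b_v)=1$. If $y_v=0$, then $s_v=\kappa_v=1$ and $t_v=0$.

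The next lemma shows that the two stages together dominate each edge to the extent that $x$ does. It involves only the smaller of $s_u$ and $s_v$, so correlations play no role.

**Lemma 2.** *For every edge $uv$,*
$$\min\{s_u,s_v\}\,(1-t_u-t_v)^+\le(1-y_u-y_v)^+ .$$

*Proof.* The right side equals $(d_u+d_v)^+$, and (4) gives $1-t_u-t_v\le\kappa_ud_u+\kappa_vd_v$.

If $d_u,d_v\le0$, the left side is zero. If $d_u,d_v>0$, the claim follows from $s_u\kappa_u\le1$ and $s_v\kappa_v\le1$. In the remaining case, say $d_u\le0<d_v$, we have $\kappa_u=\kappa\ge\kappa_v$. Hence $\kappa_ud_u+\kappa_vd_v\le\kappa_v(d_u+d_v)$, and the claim follows from $s_v\kappa_v\le1$. $\square$

We now bound the combined fractional cost of the two stages.

**Lemma 3.** $\displaystyle c(z)+r\sum_{v\in V}\mu_vt_vs_v\le\alpha\,c(x).$

*Proof.* We first distribute the term of each vertex over its edges. For $b>0$ let
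$$\psi_e(b)=h(b)\left(\frac1b-m_e\right),\qquad\text{and let}\qquad T_v=\bigl\{\max\{b_v,\theta\},\ \max\{b_v,\beta\}\bigr\}.$$
We claim that
$$rt_vs_v=\max_{b\in T_v}\ \sum_{e\in\delta(v)}\bar x_e\psi_e(b). \tag{5}$$
To see this, observe first that
$$h(b_v)^+s_v=\sum_{e\in\delta(v)}\bar x_e\,\psi_e(\max\{b_v,\theta\}). \tag{6}$$
Indeed, both sides vanish if $b_v\le\theta$, and otherwise we use $s_v=\sum_{e\in\delta(v)}\bar x_e(1/b_v-m_e)$.

If $b_v\ge\beta$, then $T_v=\{b_v\}$ and $rt_v=h(b_v)$, so (6) is the claim. If $b_v<\beta$, then (3) and (4) give
$$rt_vs_v=\max\bigl\{h(b_v)^+s_v,\ r(s_v/2-d_v)\bigr\}.$$
The first entry is (6). The second is
$$r\Bigl(y_v-\frac{z(\delta(v))}2\Bigr)=\frac r2\sum_{e\in\delta(v)}\bar x_e\Bigl(\frac1\beta-m_e\Bigr)=\sum_{e\in\delta(v)}\bar x_e\psi_e(\beta).$$
This proves (5).

For $e\in\delta(v)$ we have $\mu_v\le c_e$, and also $\psi_e(\max\{b_v,\theta\})\ge0$ by Lemma 1. Thus (5) implies
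$$r\mu_vt_vs_v\le\sum_{e\in\delta(v)}c_e\bar x_e\max_{b\in T_v}\psi_e(b).$$
Since $c(z)=\sum_ec_e\bar x_em_e$ and $\alpha c(x)=\sum_ec_e\bar x_e$, it suffices to prove that
$$m_e+\psi_e(b)+\psi_e(b')\le1\qquad\forall e=uv,\ b\in T_u,\ b'\in T_v. \tag{7}$$
Expanding $h$ gives the identity
$$\psi_e(b)+\frac{m_e-1}2=\frac g2\,(b-1)\Bigl(\frac\theta b-m_e\Bigr),$$
so (7) is equivalent to
$$(b-1)\Bigl(\frac\theta b-m_e\Bigr)+(b'-1)\Bigl(\frac\theta{b'}-m_e\Bigr)\le0. \tag{8}$$

We prove (8) for all positive $b\ge b_u$ and $b'\ge b_v$. Because $m_e\le\theta$, the first summand is non-positive when $b<1$, and it is zero when $b=1$. We may therefore replace $b$ by $\max\{b,1\}$, and likewise for $b'$. Now $b\ge\hat b_u$ and $b'\ge\hat b_v$, so (2) gives $m_e\ge\frac\theta2(1/b+1/b')$. As $b,b'\ge1$, the left side of (8) is non-increasing in $m_e$. It is therefore at most
$$\frac\theta2(b-1)\Bigl(\frac1b-\frac1{b'}\Bigr)+\frac\theta2(b'-1)\Bigl(\frac1{b'}-\frac1b\Bigr)=-\frac\theta2\cdot\frac{(b-b')^2}{bb'}\le0. \qquad\square$$

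**Algorithm.** In the next section we make both stages integral at the expense of a few additional edges, with the following result.

**Theorem 4.** *Let a $(\rho,g)$-instance be given, together with a rational $x\in[0,1]^E$ and a number $C\ge0$ such that $c_e\le C$ whenever $x_e>0$. One can find in deterministic polynomial time a set $F\subseteq E$ with*
$$c(F)\le\alpha\,c(x)+4C\qquad\text{and}\qquad\operatorname{pen}(F)\le\operatorname{pen}(x).$$

We absorb the additive term by the familiar device, also used in [16], of guessing the most expensive part of an optimal solution.

---

**Algorithm 1** $\alpha$-approximation for GPEDS on $(\rho,g)$-instances

1. Record every feasible set of at most four edges.
2. For each $S\subseteq E$ with $|S|=4$:
   - (a) Let $C=\min_{e\in S}c_e$. Obtain $p'$ from $p$ by setting the penalties of the edges dominated by $S$ to zero.
   - (b) Solve (LP) with penalties $p'$ and the extra constraints $x_e=0$ for all $e$ with $c_e>C$.
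   - (c) If it is feasible, apply Theorem 4 with penalties $p'$ to an optimal solution, obtaining $F$. Record $S\cup F$.
3. Return a cheapest recorded set.

---

**Analysis.** Step 2(a) changes no costs and creates no new positive penalties, so it yields another $(\rho,g)$-instance. Theorem 4 therefore applies in Step 2(c).

**Theorem 5.** *Algorithm 1 is a deterministic polynomial time $\alpha$-approximation for GPEDS on $(\rho,g)$-instances.*

*Proof.* There are $O(|E|^4)$ iterations, each taking polynomial time. The penalty of $S\cup F$ under $p$ equals that of $F$ under $p'$, which is at most $\pi$. Hence all recorded sets are feasible.

Let $F^*$ be optimal. If $|F^*|\le4$, it is recorded in Step 1. Otherwise consider the iteration in which $S$ consists of four most expensive edges of $F^*$. The incidence vector of $F^*\setminus S$ is feasible in Step 2(b), so
$$\begin{aligned}
c(S\cup F)&\le c(S)+\alpha\bigl(c(F^*)-c(S)\bigr)+4C&&[\text{ by Theorem 4 }]\\
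&\le\alpha\,c(F^*)+(2-\alpha)\,c(S)&&[\text{ since }4C\le c(S)\ ]\\
&\le\alpha\,c(F^*).&&[\text{ since }\alpha\ge2\ ]\qquad\square
\end{aligned}$$

## 3 Rounding the two stages

**A partial edge cover problem.** For the first stage, let $w,q\in\mathbb Q_+^V$, and for $F\subseteq E$ put
$$K(F)=c(F)+\sum_{v\notin V(F)}w_v,\qquad Q(F)=\sum_{v\notin V(F)}q_v .$$
On matchings these agree with the affine functions
$$K(z)=c(z)+\sum_vw_v\bigl(1-z(\delta(v))\bigr),\qquad Q(z)=\sum_vq_v\bigl(1-z(\delta(v))\bigr).$$
We combine two adjacent extreme points, an idea used for budgeted matching in [2] and suggested for partial edge cover in [16]. It is particularly simple here because $Q$ depends only on the covered vertices.

**Lemma 6.** *Let $z$ lie in the matching polytope, with $c_e\le C$ whenever $z_e>0$. One can find in polynomial time a set $F$ with $K(F)\le K(z)+2C$ and $Q(F)\le Q(z)$.*

*Proof.* Let $P$ be the matching polytope of the subgraph formed by the support of $z$. Compute an extreme point $z^*$ of $\{z'\in P: Q(z')\le Q(z)\}$ that minimizes $K$. The ellipsoid method does this in polynomial time [9]. If $z^*$ is integral we are done.

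Otherwise, since only one inequality was added to $P$, the point $z^*$ lies inside an edge of $P$, whose ends are matchings $M_1$ and $M_2$. Their symmetric difference is a single alternating path or cycle. If it had several components, exchanging along one of them would produce two other matchings with the same midpoint, contradicting adjacency. The symmetric difference is exactly the set of fractional edges of $z^*$, so $M_1$ and $M_2$ can be read off from $z^*$.

Assume $K(M_1)\le K(M_2)$, so that $K(M_1)\le K(z^*)\le K(z)$. At most two vertices are covered by $M_2$ and not by $M_1$. Form $F$ by adding to $M_1$ the edges of $M_2$ at those vertices. Then $K(F)\le K(M_1)+2C$, and
$$Q(F)\le\min\{Q(M_1),Q(M_2)\}\le Q(z^*)\le Q(z). \qquad\square$$

**Rounding the levels.** The second stage is the only place where the markup is used.

**Lemma 7.** *Suppose the instance has markup at most $\rho$. Let $U\subseteq V$, let $D\subseteq E[U]$ consist of edges with positive penalty, and let $t\in\mathbb Q_+^U$ satisfy $\mu_v\le C$ whenever $t_v>0$. One can find in polynomial time an edge set of cost at most*
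$$r\sum_{v\in U}\mu_vt_v+2C$$
*such that the edges of $D$ it leaves undominated have total penalty at most $\sum_{uv\in D}p_{uv}(1-t_u-t_v)^+$.*

*Proof.* Put $\tau_{uv}=\min\{1,t_u+t_v\}$ and $D'=\{e\in D:\tau_e>0\}$. We construct a list of *items*. Item $i$ consists of an edge $f_i$ of cost at most $2C$ and a number $\xi_i\in[0,1]$, and we require that

- (a) each $e\in D'$ is assigned to an item $i$ such that $f_i$ dominates $e$ and $\xi_i\ge\tau_e$;
- (b) $\sum_ic_{f_i}\xi_i\le r\sum_{v\in U}\mu_vt_v$.

If $\rho\le2$, scan $D'$ in non-increasing order of $\tau$ and greedily build a matching. Each matching edge $f$ is an item with value $\tau_f$, and is assigned to itself. A rejected edge is assigned to an earlier matching edge that meets it, which gives (a). For a matching edge $uv$ we have $c_{uv}\le r\min\{\mu_u,\mu_v\}\le2C$, and hence $c_{uv}\tau_{uv}\le r(\mu_ut_u+\mu_vt_v)$. The matching edges are disjoint, so (b) follows.

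If $\rho>2$, then $r=2$. Each $v\in U$ with $t_v>0$ supplies an item, consisting of a cheapest edge at $v$ and the value $\min\{1,2t_v\}$. Assign each edge of $D'$ to the item of an endpoint with the larger level. Both (a) and (b) are immediate.

Let $P_i$ be the total penalty assigned to item $i$. Minimize $\sum_ic_{f_i}\xi'_i$ subject to $\sum_iP_i\xi'_i\ge\sum_iP_i\xi_i$ and $0\le\xi'\le1$. An optimal extreme point has at most one fractional coordinate. Buy every $f_i$ with $\xi'_i>0$. By (b) the cost is as claimed. By (a) the dominated edges of $D$ have total penalty at least $\sum_iP_i\xi_i\ge\sum_{e\in D}p_e\tau_e$, which gives the penalty bound. $\square$

**Combining the stages.**

*Proof of Theorem 4.* Let $\pi_0=\operatorname{pen}(x)$. We first enforce (1). Replace each vertex $v$ that violates it by $\lceil b_v/(1+1/g)\rceil$ copies. Give the copies positive *shares* summing to 1, so that the first copy has share $(1+1/g)/b_v$ and no other copy has a larger one. Any other vertex is its own first copy, with share 1.

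For every edge $uv$, join each copy of $u$ to each copy of $v$. The new edge has cost $c_{uv}$, and its value is $x_{uv}$ times the product of the two shares. The edge between the two first copies receives penalty $p_{uv}$, and the others receive penalty zero.

The new instance has polynomial size and satisfies (1). Each copy of $v$ has least incident cost $\mu_v$, so the markup is still at most $\rho$. An odd cycle projects to an odd closed walk of the same length, so none is shorter than $g$. Any edge set projects to the original graph with no increase in cost or penalty. We may therefore work in the new instance, for which we keep the notation of Section 2.

Let $E_0$ be the set of edges with positive penalty and no full endpoint. The first copy of a split vertex is full, so no endpoint of an edge of $E_0$ was split. Hence
$$\sum_{uv\in E_0}p_{uv}(1-y_u-y_v)^+\le\pi_0. \tag{9}$$

Define $z$, $s$ and $t$ by (2) and (4). As in [16], we move the penalty of each edge to one of its endpoints, but we move only the part that the second stage will not remove. For $e\in E_0$ let $\phi(e)$ be an endpoint with the smaller value of $s$, and set
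$$w_v=r\mu_vt_v,\qquad q_v=\sum_{uv\in E_0:\ \phi(uv)=v}p_{uv}(1-t_u-t_v)^+ .$$
Lemma 3 says that $K(z)\le\alpha c(x)$. Furthermore,
$$\begin{aligned}
Q(z)&=\sum_{uv\in E_0}p_{uv}\min\{s_u,s_v\}(1-t_u-t_v)^+\\
&\le\sum_{uv\in E_0}p_{uv}(1-y_u-y_v)^+&&[\text{ by Lemma 2 }]\\
&\le\pi_0.&&[\text{ by (9) }]
\end{aligned}$$
By Lemmas 1 and 6 we find $F_1$ with $K(F_1)\le\alpha c(x)+2C$ and $Q(F_1)\le\pi_0$.

For each full vertex $v\notin V(F_1)$, buy a cheapest edge at $v$. Its cost is $\mu_v=w_v$, since $rt_v=1$. Let $U$ be the set of non-full vertices outside $V(F_1)$, and apply Lemma 7 with $D=E_0\cap E[U]$. Its hypothesis holds because $t_v>0$ implies $y_v>0$, and so $\mu_v\le C$.

Let $F$ consist of $F_1$ and all the edges bought afterwards. Then
$$c(F)\le c(F_1)+\sum_{v\notin V(F_1)}w_v+2C=K(F_1)+2C\le\alpha c(x)+4C .$$
Every undominated edge with positive penalty belongs to $D$, and $\phi(e)\notin V(F_1)$ for every $e\in D$. Therefore
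$$\operatorname{pen}(F)\le\sum_{uv\in D}p_{uv}(1-t_u-t_v)^+\le Q(F_1)\le\pi_0. \qquad\square$$

## 4 A matching lower bound

We now turn the example from the outline into a hardness result. Kumar, Manokaran, Tulsiani, and Vishnoi [12] showed for a broad class of covering problems that integrality gaps yield hardness under the UGC. Our reduction is in that spirit. Since we must control the costs, the penalties and the odd cycles, we give it directly, starting from the following theorem.

**Theorem 8** (Bansal and Khot [1]). *Assume the UGC. For every $\varepsilon>0$ it is NP-hard to distinguish, given an $n$-vertex graph $\Gamma$, between:*

- *Yes: $\Gamma$ has two disjoint independent sets, each of size at least $(1/2-\varepsilon)n$;*
- *No: every independent set of $\Gamma$ has size at most $\varepsilon n$.*

**Theorem 9.** *Assume the UGC, and fix $\rho$, $g$ and $\eta>0$. It is NP-hard to approximate GPEDS within $\alpha-\eta$ on graphs with no odd cycle shorter than $g$ and all costs in $\{1,r\}$. This holds both when all penalties are 1 and for $\{0,1\}$-EDS.*

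**An auxiliary graph.** Fix a small $\varepsilon>0$. We use a fixed graph $H$, on $N$ vertices, with girth at least $g$ and the following property:

$(*)$ If $A,A'\subseteq V(H)$ each have at least $\varepsilon N$ vertices, then at least $2N/\varepsilon$ pairs in $A\times A'$ are adjacent.

Such a graph exists. For infinitely many $\Delta$ there are $\Delta$-regular graphs of arbitrarily large girth in which all adjacency eigenvalues but the largest have absolute value at most $2\sqrt\Delta$ [13]. By the expander mixing lemma [10], the number of adjacent pairs is then at least
$$\Delta|A||A'|/N-2\sqrt{\Delta|A||A'|}\ \ge\ (\varepsilon^2\Delta-2\sqrt\Delta)N,$$
which suffices for large $\Delta$.

**The construction.** Properly color the edges of the cycle on $\mathbb Z_g$ with the three nonzero elements of $\mathbb F_2^2$. Let $L_i$ be the set of the two colors at vertex $i$. Write $\sigma_1=(1,0)$ and $\sigma_2=(0,1)$, and choose $j(i)\in\{1,2\}$ so that $\sigma_{j(i)}$ is not the sum of the two elements of $L_i$. Then
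$$L_i+\sigma_{j(i)}=\mathbb F_2^2\setminus L_i. \tag{10}$$

Given $\Gamma$, let $X=V(\Gamma)\times V(\Gamma)\times V(H)$. The graph $G$ has vertex set $V=\mathbb Z_g\times X$ and two kinds of edges.

- *Cycle edges*, of cost 1, join $(i,\omega)$ to $(i+1,\omega)$. They form one $g$-cycle for each $\omega\in X$.
- *Cross edges*, of cost $r$, join $(i,u_1,u_2,a)$ to $(i,u'_1,u'_2,a')$ when $aa'\in E(H)$ and, for $j=j(i)$, we have $u_ju'_j\in E(\Gamma)$ and $u_{3-j}=u'_{3-j}$.

In a closed walk of $G$, the cycle edges trace a closed walk in the cycle on $\mathbb Z_g$, and the cross edges trace one in $H$. If the whole walk is odd, one of these two is odd and so has length at least $g$. Hence $G$ has no odd cycle shorter than $g$.

**Claim 10.** *In the Yes case, some set of cost at most $(1/4+4\varepsilon)g|X|$ dominates all cross edges.*

*Proof.* Trim the larger independent set so that the two have equal size, and label their vertices 0 and 1 respectively. If both $u_1$ and $u_2$ are labeled, give $(u_1,u_2,a)\in X$ the color in $\mathbb F_2^2$ formed by their labels. Each color is given to at most $|X|/4$ elements, and at most $4\varepsilon|X|$ elements are uncolored.

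For an uncolored $\omega$, buy its whole cycle. For a colored $\omega$, buy those edges of its cycle that have the color of $\omega$; for the color zero this means buying nothing. The three nonzero colors partition the $g$ edges of a cycle, so the cost is as stated.

If $\omega$ is colored, then $(i,\omega)$ is covered exactly when its color belongs to $L_i$. Consider a cross edge between $(i,\omega)$ and $(i,\omega')$. It is dominated if $\omega$ or $\omega'$ is uncolored. Otherwise their colors differ by $\sigma_{j(i)}$, because adjacent labeled vertices of $\Gamma$ have different labels. By (10), one of the two colors lies in $L_i$. $\square$

**Claim 11.** *In the No case, every set $F$ that leaves at most $|V|$ edges undominated costs at least $(1-3\varepsilon g)\,\frac{g-1+r}2\,|X|$.*

*Proof.* We first show that $F$ covers nearly every vertex. A *fiber* is one of the $gn^2$ sets $\{(i,u_1,u_2)\}\times V(H)$. It is *bad* if at least $\varepsilon N$ of its vertices are uncovered. Fixing $i$ and $u_{3-j(i)}$ divides the fibers into $gn$ groups, each indexed by $V(\Gamma)$. In each group take a maximal matching in the subgraph of $\Gamma$ induced by the bad fibers.

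The unmatched bad fibers of a group form an independent set of $\Gamma$, so there are at most $\varepsilon gn^2$ of them in total. By $(*)$, each matched pair of fibers is joined by at least $2N/\varepsilon$ undominated edges. Since $|V|=gn^2N$, there are at most $\varepsilon gn^2/2$ such pairs. Thus at most $2\varepsilon gn^2$ fibers are bad, and at most $3\varepsilon|V|=3\varepsilon g|X|$ vertices are uncovered. It follows that at least $(1-3\varepsilon g)|X|$ of the cycles have all their vertices covered.

Charge each cycle edge of $F$ to its cycle, and charge half the cost of each cross edge of $F$ to the cycle at either end. A completely covered cycle that contains $k$ edges of $F$ is charged at least
$$k+\frac r2(g-2k)^+\ \ge\ \frac{g-1+r}2. \tag{11}$$
For $k\le(g-1)/2$ this holds because $r\ge1$ makes the left side non-increasing in $k$. For $k\ge(g+1)/2$ it holds because $r\le2$. Summing over the cycles proves the claim. $\square$

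*Proof of Theorem 9.* There are exactly $|V|$ cycle edges. For the first version, give every edge penalty 1 and set $\pi=|V|$. For the second, demand the cross edges. In both versions the set from Claim 10 is feasible, and every feasible set satisfies the hypothesis of Claim 11. The ratio of the two bounds is
$$\frac{(1-3\varepsilon g)(g-1+r)/2}{(1/4+4\varepsilon)g},$$
which tends to $2(g-1+r)/g=\alpha$ as $\varepsilon\to0$. $\square$

## 5 Prize collecting edge dominating set

The prize collecting problem has no budget and asks us to minimize $c(F)+\operatorname{pen}(F)$. For this objective both stages can be rounded without an additive loss, so no guessing is required.

**Theorem 12.** *Given a $(\rho,g)$-instance, a rational $x\in[0,1]^E$ and a rational $\lambda\ge0$, one can find in polynomial time a set $F$ with*
$$c(F)+\lambda\operatorname{pen}(F)\le\alpha\,c(x)+\lambda\operatorname{pen}(x).$$

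*Proof.* We make two changes to the proof of Theorem 4. First, let $F_1$ be a matching that minimizes $K+\lambda Q$; this is a weighted matching problem. By Lemma 1,
$$K(F_1)+\lambda Q(F_1)\le K(z)+\lambda Q(z)\le\alpha c(x)+\lambda\pi_0 .$$
Second, in Lemma 7 buy exactly the items with $c_{f_i}\le\lambda P_i$. Their cost, plus $\lambda$ times the penalty left undominated in $D'$, is at most
$$\sum_i\min\{c_{f_i},\lambda P_i\}\le\sum_i\bigl(c_{f_i}\xi_i+\lambda P_i(1-\xi_i)\bigr)\le\sum_{v\in U}w_v+\lambda\sum_{e\in D'}p_e(1-\tau_e).$$
Each edge of $D\setminus D'$ contributes at most $\lambda p_e=\lambda p_e(1-\tau_e)$. Adding the cost of $F_1$ and of the edges bought at full vertices, we obtain $c(F)+\lambda\operatorname{pen}(F)\le K(F_1)+\lambda Q(F_1)$. $\square$

**Corollary 13.** *On $(\rho,g)$-instances of the prize collecting problem one can find in polynomial time a set $F$ with $c(F)+\alpha\operatorname{pen}(F)\le\alpha\cdot OPT$. Under the UGC, approximating these instances within any constant smaller than $\alpha$ is NP-hard.*

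*Proof.* Apply Theorem 12 with $\lambda=\alpha$ to a minimizer of $c(x)+\operatorname{pen}(x)$. For the lower bound, take the $\{0,1\}$-EDS instances of Theorem 9, with $p_e=c_e$ on demanded edges and $p_e=0$ elsewhere. Buying an undominated demanded edge never increases the objective, so the two problems are equivalent on these instances. $\square$

The natural relaxation of $\{0,1\}$-EDS requires, for each demanded edge, that the edges dominating it have total value at least 1.

**Corollary 14.** *The supremum of the integrality gap of this relaxation over $(\rho,g)$-instances is $\alpha$.*

*Proof.* Give the demanded edges penalty 1 and the others penalty 0. A feasible $x$ has $\operatorname{pen}(x)=0$. Theorem 12 with $\lambda>\alpha c(x)$ then gives a set with no penalty and cost at most $\alpha c(x)$.

Conversely, take the Cartesian product of a $g$-cycle with the graph $H$ of Section 4. The edges in copies of the cycle cost 1. The edges in copies of $H$ cost $r$ and are demanded. As before, there is no odd cycle shorter than $g$. Putting $1/4$ on each cycle edge is feasible and costs $gN/4$. By $(*)$, an integral solution leaves fewer than $\varepsilon N$ vertices uncovered in each copy of $H$. It therefore completely covers at least $(1-\varepsilon g)N$ cycles, and by (11) costs at least $(1-\varepsilon g)N(g-1+r)/2$. Let $\varepsilon\to0$. $\square$

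## 6 Conclusion

Under the UGC, the approximation threshold of partial edge domination starts at 2, rises linearly with the markup, and stops rising at markup 2. At that point buying an edge between two uncovered vertices need be no cheaper than covering them separately. The slope is set by the length of the shortest odd cycle.

Two questions remain. Our lower bound uses odd cycles, and it does not settle the threshold for bipartite graphs with unit costs. Also, Algorithm 1 enumerates four edges and uses the ellipsoid method, and it would be useful to reach the same ratio with a fast combinatorial algorithm.
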